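# Correlated Modes Force Unbounded Controller Order in Non-Quadratic Moment Stabilization of Markov Jump Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

For a discrete-time Markov jump linear system with observed state and mode, one gain per mode suffices for mean square stabilization, however strongly consecutive modes are correlated. This paper shows that, for every other moment $p\in[1,\infty)$, this fact cannot be restored by any controller order that depends only on the state dimension $n$. A controller has order $\nu$ if its input combines the state and $\nu$ arbitrary functions of the past linearly, with coefficients determined by the time and the current mode.

Let $\kappa$ bound the ratio of any two entries in a column of the transition matrix. For $p\ne2$, $n\ge11$ and large $\kappa$, we construct single-input systems on which every controller of order at most $\kappa^{cn/p}$ misses the best decay rate by a factor greater than one that depends only on $p$. Here $c>0$ is an absolute constant. Conversely, order $(7\kappa^{1/p}/\varepsilon)^n$ always comes within a factor $1+\varepsilon$. If $\kappa$ is unrestricted, the worst-case loss at every finite order lies between $\frac15n^{|1/2-1/p|}$ and $n^{|1/2-1/p|}$, as it does for static gains.

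## 1 Introduction

Markov jump linear systems (MJLS) describe plants whose coefficients change at random, for example through failures or an unreliable communication link. Their control theory, presented in the book [1], is largely a theory of second moments. Other moments matter as well: the variance of a quadratic cost is governed by the fourth moment of the state.

The discrete-time jump linear quadratic problem was treated by Blair and Sworder [2] on a finite horizon, and by Chizeck, Willsky and Castanon [3] on an infinite horizon. Han, Li, Wang and Zhang [4] approached it through a maximum principle, and characterized mean square stabilizability by a positive definite solution of coupled Riccati equations. They single out the correlation between consecutive modes as the feature that separates MJLS from systems with multiplicative white noise. In their solution this correlation changes the gains but not the form of the controller, which is always $u(k)=F_{\theta(k)}x(k)$.

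Beyond the quadratic setting, the closest results concern arbitrary switching. Static mode-dependent gains are restrictive there [5], but memory removes the restriction. One can use a linear dynamic compensator built from a polytopic Lyapunov function [6], or linear gains that depend on past modes [7]. Nonlinear feedback needs no memory [8].

These results suggest that the controller of [4] should extend to other moments once it is given an internal state of suitable dimension. We prove that this is true for independent modes, with a dimension that depends only on $n$ and the accuracy, and false for Markov modes. Let $1\le p<\infty$, and let $\kappa$ measure the correlation as in the abstract.

- Section 2 gives the upper bounds. Static gains lose at most a projection constant of $\ell_p$ (Theorem 1). Order $(7\kappa^{1/p}/\varepsilon)^n$ loses at most $1+\varepsilon$ (Theorem 2).
- Section 3 gives the main result. For $p\ne2$, $n\ge11$ and large $\kappa$, order $\kappa^{n/(2240p)}$ can be insufficient, even if the internal state is an arbitrary nonlinear function of the whole past (Theorem 4).
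- If $\kappa$ is unrestricted, no finite order improves the constant of Theorem 1 (Theorem 5).

The upper bounds combine standard tools: the norm inequality studied by Herz [9], a theorem of Lewis [10], and the polytopic lifting of [6]. The lower bound uses the fact that a bounded kernel of low rank becomes smooth when it is averaged over the level sets of a bilinear map. This phenomenon is known from the rigidity of Schur multipliers [11], [12]. Testing a low-rank matrix against a measure that annihilates polynomials is familiar from communication complexity [13]. We know of no earlier use of these ideas to bound the order of a controller.

*Notations:* A prime denotes transposition, $|x|$ is the Euclidean norm, and $e_a$ is a coordinate vector. Throughout, $1\le p<\infty$, $1/p+1/q=1$ and $\alpha=|1/2-1/p|$. For a subspace $Y$ of a finite-dimensional normed space $X$, $\mu(X,Y)$ is the least norm of a projection with kernel $Y$. For $1\le s\le\infty$, $\Lambda_s(d)$ is the least constant such that every subspace of dimension at most $d$ of every $\ell_s^N$ is the range of a projection of norm at most $\Lambda_s(d)$. The theorem of Lewis [10] states that $\Lambda_p(d)\le d^\alpha$.

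## 2 Achievable Moment Rates for MJLS

### 2.1 Problem Statement

Consider the system
$$x(k+1)=A_{\theta(k)}x(k)+B_{\theta(k)}u(k),\qquad x(0)=x_0,\tag{1}$$
where $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, and $\theta$ is a Markov chain on $\{1,\dots,L\}$ with transition probabilities $\lambda_{ij}$. Let $\mathcal G_k$ be generated by $\theta(0),\dots,\theta(k)$.

**Definition 1.** A controller is a sequence of maps $u(k)=f_k(x_0,\theta(0),\dots,\theta(k))$. Its *rate* is
$$\sup_{x_0,i}\ \limsup_{k\to\infty}\ \big(\mathrm E[\,|x(k)|^p\mid\theta(0)=i\,]\big)^{1/(pk)}.$$
The infimum of the rate over all controllers is $\rho_p$. The infimum over the laws $u(k)=F_{\theta(k)}x(k)$ is $\rho_p^{\rm st}$.

A rate below one means that the $p$th moment decays exponentially. A rate above one means that it is unbounded for some initial condition.

**Definition 2.** A controller has *order* $\nu$ if
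$$u(k)=F_{\theta(k)}(k)\,x(k)+G_{\theta(k)}(k)\,\xi(k),\tag{2}$$
where the matrices $F_i(k),G_i(k)$ are deterministic and $\xi(k)\in\mathbb R^\nu$ is any function of $k,x_0,\theta(0),\dots,\theta(k-1)$. The infimum of the rate over these controllers is $\rho_p(\nu)$.

**Definition 3.** The *correlation index* $\kappa\in[1,\infty]$ is the least number such that $\lambda_{ij}\le\kappa\lambda_{lj}$ for all $i,j,l$. The *defect* of (1) is $\max_i(\operatorname{rank}[A_i\ B_i]-\operatorname{rank}B_i)$.

Independent modes correspond to $\kappa=1$. The defect is at most $n$, and $\rho_p\le\rho_p(\nu+1)\le\rho_p(\nu)\le\rho_p^{\rm st}$.

*Problem 1:* Bound $\rho_p^{\rm st}$ and $\rho_p(\nu)$ from above in terms of $\rho_p$.

**Remark 1.** The class (2) contains all mode-dependent linear compensators with $\nu$ internal states, including time-varying ones. Since $x(k)$ is $\mathcal G_{k-1}$-measurable, it also contains the laws $u=G_\theta\Phi(x)$ for arbitrary maps $\Phi:\mathbb R^n\to\mathbb R^\nu$. Dependence on earlier modes must pass through $\xi$. We always have $\rho_p(mL)=\rho_p$, because $\xi(k)$ can list the inputs for all $L$ possible values of $\theta(k)$.

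### 2.2 Solution to Problem 1

We first construct Lyapunov norms that take the place of the Riccati solution.

**Lemma 1.** For every $\gamma>\rho_p$ there are norms $|\cdot|_1,\dots,|\cdot|_L$ on $\mathbb R^n$ with the following properties.

(a) $\sum_j\lambda_{ij}\min_u|A_jx+B_ju|_j^p\le\gamma^p|x|_i^p$ for all $i$ and $x$.

(b) If $\kappa<\infty$, then $|x|_i\le\kappa^{1/p}|x|_l$ for all $i,l$ and $x$.

(c) For every $M\times M$ matrix $P$ and all vectors $x^1,\dots,x^M$,
$$\sum_b\Big|\sum_cP_{bc}x^c\Big|_i^p\le\|P\|_{\ell_p\to\ell_p}^p\sum_b|x^b|_i^p.$$

*Proof.* Define
$$W_j(x)=\inf_u\ \mathrm E\Big[\sum_{k\ge0}\gamma^{-pk}\|x(k)\|_{\ell_p}^p\ \Big|\ x_0=x,\ \theta(0)=j\Big],$$
where $u$ ranges over adapted inputs. This is finite because $\gamma>\rho_p$, and it is at least $\|x\|_{\ell_p}^p$.

Linear combinations of controlled trajectories are controlled trajectories. Hence $W_j^{1/p}$ is a norm, by Minkowski's inequality. It satisfies (c): combine nearly optimal trajectories from the $x^c$ with the coefficients $P_{bc}$, and apply the scalar inequality to each coordinate.

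Put $|x|_i^p=\sum_j\lambda_{ij}W_j(x)$. Then (b) and (c) hold. Conditioning on $\theta(1)$ gives $W_j(x)\ge\gamma^{-p}\min_u|A_jx+B_ju|_j^p$, which yields (a). ∎

**Lemma 2.** Let $Y$ be a subspace of a finite-dimensional normed space $X$, with codimension between $1$ and $d$.

(i) If $0<\mu_0<\mu(X,Y)$, there are vectors $y^1,\dots,y^M$ spanning $X$ such that $\frac1M\sum_b\|y^b\|^p=1$ and $\frac1M\sum_b\|\Pi y^b\|^p\ge\mu_0^p$ for every projection $\Pi$ with kernel $Y$.

(ii) If the norm of $X$ has property (c), then $\mu(X,Y)\le\Lambda_p(d)$.

(iii) The supremum of $\mu(\ell_p^N,Y)$ over all $N$ and all such $Y$ equals $\Lambda_p(d)$.

*Proof.* (i) Take a $\delta$-net $x^1,\dots,x^M$ of the unit sphere, with $\delta$ small. It spans $X$, and $\max_b\|\Pi x^b\|\ge(1-\delta)\|\Pi\|$. The projections with kernel $Y$ form an affine set. The function $\sum_b\pi_b\|\Pi x^b\|^p$ is convex in $\Pi$ and linear in the probability vector $\pi$. By the minimax theorem, some $\pi$ makes it at least $(1-\delta)^p\mu(X,Y)^p$ for all $\Pi$. Mix $\pi$ with a small multiple of the uniform distribution, and set $y^b=(M\pi_b)^{1/p}x^b$.

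(ii) Take the vectors from (i). The space $\{(\phi(y^b))_b:\phi\in Y^\perp\}\subset\ell_p^M$ has dimension at most $d$. Let $P$ be a projection onto it of norm at most $\Lambda_p(d)$. The columns of $P$ lie in this space, so $P_{bc}=\phi_c(y^b)$ for some $\phi_c\in Y^\perp$.

Define $\Pi x=\sum_c\phi_c(x)y^c$. Then $\Pi$ vanishes on $Y$, and $\Pi y^b=\sum_cP_{bc}y^c$. Since $P$ fixes its range, $\phi(\Pi y^b)=\phi(y^b)$ for all $\phi\in Y^\perp$. Thus $x-\Pi x\in Y$ for every $x$, and $\Pi$ is a projection with kernel $Y$. Property (c) gives $\mu_0\le\Lambda_p(d)$.

(iii) By transposition, the supremum equals $\Lambda_q(d)$. Since $\ell_p^N$ has property (c), part (ii) gives $\Lambda_q(d)\le\Lambda_p(d)$. For $p>1$, the reverse inequality follows by exchanging $p$ and $q$. For $p=1$, it follows because $\ell_1^N$ embeds isometrically in $\ell_\infty^{2^N}$. ∎

**Theorem 1.** If (1) has defect at most $d$, where $d\ge1$, then $\rho_p^{\rm st}\le\Lambda_p(d)\rho_p$. In particular, $\rho_p^{\rm st}\le n^\alpha\rho_p$ for every system.

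*Proof.* Fix $\gamma>\rho_p$. Give the range of $[A_j\ B_j]$ the norm $|\cdot|_j$. By Lemma 2(ii), this space has a projection $\Pi_j$ of norm at most $\Lambda_p(d)$ whose kernel is the range of $B_j$. (Take $\Pi_j=0$ if the two ranges coincide.) Then $\Pi_jA_j=A_j+B_jF_j$ for some $F_j$, and
$$|(A_j+B_jF_j)x|_j\le\Lambda_p(d)\min_u|A_jx+B_ju|_j.$$
By Lemma 1(a), the closed loop satisfies
$$\mathrm E\big[\,|x(k+1)|_{\theta(k)}^p\mid\mathcal G_{k-1}\big]\le(\Lambda_p(d)\gamma)^p\,|x(k)|_{\theta(k-1)}^p,\qquad k\ge1.$$
Its rate is therefore at most $\Lambda_p(d)\gamma$. ∎

For $p=2$ there is no loss, in agreement with [4]. For other $p$, the loss can be made small at a price that depends on $\kappa$.

**Theorem 2.** Let $\kappa<\infty$, $0<\varepsilon\le1$ and $\gamma>\rho_p$. Some time-invariant, mode-dependent linear compensator of order at most $(7\kappa^{1/p}/\varepsilon)^n$ has rate at most $(1+\varepsilon)\gamma$.

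*Proof.* Let $|x|_*=\max_i|x|_i$ and $\delta=\varepsilon/(3\kappa^{1/p})$. Let the columns $v_1,\dots,v_\nu$ of $\Phi$ form a $\delta$-net of the unit sphere of $|\cdot|_*$. By volume comparison, we may take $\nu\le(1+2/\delta)^n\le(7\kappa^{1/p}/\varepsilon)^n$. On $\mathbb R^\nu$ define $\|\xi\|_j=\sum_a|\xi_a|\,|v_a|_j$.

Every $x$ can be written as $|x|_*v_a+\tilde x$ with $|\tilde x|_*\le\delta|x|_*$. Repeating this on the remainder gives $x=\Phi\xi$, where for every $j$
$$\|\xi\|_j\le|x|_j+\Big(\delta+\frac{\delta}{1-\delta}\Big)|x|_*\le(1+\varepsilon)|x|_j.\tag{3}$$
The last step uses Lemma 1(b).

Let column $a$ of $\hat U_j$ minimize $|A_jv_a+B_ju|_j$ over $u$. Let column $a$ of $\hat A_j$ represent the resulting vector as in (3). Then $A_j\Phi+B_j\hat U_j=\Phi\hat A_j$. Minkowski's inequality and Lemma 1(a) give
$$\Big(\sum_j\lambda_{ij}\|\hat A_j\xi\|_j^p\Big)^{1/p}\le(1+\varepsilon)\gamma\,\|\xi\|_i.\tag{4}$$
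With a right inverse $\Phi^+$ of $\Phi$, define the compensator
$$\tilde\xi=\xi+\Phi^+(x-\Phi\xi),\qquad u(k)=\hat U_{\theta(k)}\tilde\xi(k),\qquad\xi(k+1)=\hat A_{\theta(k)}\tilde\xi(k).$$
For $k\ge1$ we have $x(k)=\Phi\xi(k)$ and $\tilde\xi(k)=\xi(k)$. Iterating (4) proves the claim. ∎

## 3 Lower Bounds on the Controller Order for MJLS

### 3.1 Problem Statement

*Problem 2:* Decide whether the dependence on $\kappa$ in Theorem 2 is necessary, and whether any fixed order improves the constant in Theorem 1.

We will turn a subspace with no good projection into a system with no good controller. Give $\mathbb R^N$ the norm $\|y\|=(\frac1N\sum_a|y_a|^p)^{1/p}$, and fix the following data:

- a subspace $Y\subset\mathbb R^N$ of codimension $d$, with $1\le d<N$;
- vectors $y^1,\dots,y^M$ with $\mathrm E_b\|y^b\|^p=1$, where $b$ is uniform on $\{1,\dots,M\}$;
- an integer $J\ge3$.

Define
$$\mu=\min_\Pi\big(\mathrm E_b\|\Pi y^b\|^p\big)^{1/p},\tag{5}$$
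where $\Pi$ ranges over the projections with kernel $Y$. Assume $\mu>0$, and fix $\varepsilon\in(0,\mu)$.

The system will depend on a large integer $K$. Constants $C$ and $O(\cdot)$ may depend on $p$, $\varepsilon$ and the data, but never on $K$ or on the controller.

### 3.2 Construction of the System

Put $m=N-d$. Choose a $d\times N$ matrix $Q$ with kernel $Y$, a right inverse $Q^+$ of $Q$, and an $N\times m$ matrix $D$ with range $Y$. Let $z_b=Qy^b$.

The projections with kernel $Y$ are the matrices $(Q^++DF)Q$. Hence $\mu$ is the distance from the tuple $(Q^+z_b)_b$ to the subspace of tuples $(DFz_b)_b$. By the Hahn–Banach theorem, there are functionals $\psi_b$ on $\mathbb R^N$, whose dual norms have $L_q$ norm one as a function of $b$, such that
$$\mathrm E_b\,\psi_b(Q^+z_b)=\mu,\qquad\mathrm E_b\,\psi_b(De_j)\,z_b=0\quad(j=1,\dots,m).\tag{6}$$
Let $C_1=4N\max_b|\psi_b(Q^+z_b)|$, and fix $\delta\in(0,1)$ such that
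$$(\mu-C_1\delta)/(1+\delta)>\mu-\varepsilon.\tag{7}$$

The next lemma is a finite difference formula for the first derivative, written in probabilistic form.

**Lemma 3.** There are a finitely valued random variable $\tau$ and a function $\beta$ of $\tau$ such that $\|\tau\|_{L_p}=1$, $\|\beta\|_{L_q}\le1+\delta$, $\mathrm E\beta\tau=1$, and $\mathrm E\beta\tau^s=0$ for all integers $0\le s<J$ with $s\ne1$.

*Proof.* Use the nodes $v=\pm1,\omega,2\omega,\dots,J\omega$, with $\omega$ large, and put $c_{\pm1}=\pm\frac12$. Determine the other coefficients by requiring, for $0\le s<J$, that $\sum_vc_vv^s$ equal one if $s=1$ and zero otherwise. This asks that $\sum_{i=1}^Jc_{i\omega}i^s$ equal $-\omega^{-s}$ for odd $s\ge3$, and zero for the other $s$. The solution of this Vandermonde system is $O(\omega^{-3})$. Hence $\sum_v|c_vv|\le1+\delta$ for large $\omega$.

Let $\mathrm P(\tau=v)$ be proportional to $|c_v||v|^{1-p}$, and let $\beta=c_v/\mathrm P(\tau=v)$ on the event $\tau=v$. The moment identities hold. Since $|\beta|$ is proportional to $|\tau|^{p-1}$, we have $\|\beta\|_{L_q}\|\tau\|_{L_p}=\mathrm E|\beta\tau|\le1+\delta$. Finally, rescale $\tau$ and $\beta$ by reciprocal factors. ∎

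A *label* is a triple $\ell=(a,b,\tau)$ with independent entries, where $a$ is uniform on $\{1,\dots,N\}$. Put $Z_\ell=\tau z_be_a'\in\mathbb R^{d\times N}$.

Let $w=(V_1,\dots,V_J,S)$ be a random tuple of $d\times N$ matrices with a fixed smooth, compactly supported density $\varphi$. Let $t$ be uniform on $[0,1)^J$. For such a tuple $w$, and for a pair $r=(t,U)$ with $U\in\mathbb R^{d\times N}$, define
$$\Gamma_w=[\,I_N\ \ V_1'\ \cdots\ V_J'\ \ S'\,]',\qquad T_r=K\,[\,-U\ \ -t_1I_d\ \cdots\ -t_JI_d\ \ I_d\,].$$
These matrices have sizes $n\times N$ and $d\times n$, where $n=N+(J+1)d$. Put
$$U(w,t)=S-\sum_lt_lV_l,\qquad r(w,t,Z)=\big(t,\ U(w,t)-Z/K\big).$$
Then $T_{r(w,t,Z)}\Gamma_w=Z$.

To obtain finitely many modes, let $[\,\cdot\,]$ round every entry down to a multiple of $K^{-2}$. Define three finite sets:

- $\mathcal W$ consists of the values that $[w]$ takes with positive probability.
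- $\mathcal U$ consists of the grid matrices in a cube, independent of $K$, that contains all values of $[U(w,t)-Z_\ell/K]$.
- $\mathcal R=\{0,K^{-2},\dots,1-K^{-2}\}^J\times\mathcal U$.

All the variables stay in a bounded set, so
$$T_{[r(w,t,Z_\ell)]}\Gamma_{[w]}=Z_\ell+O(1/K),\qquad T_r\Gamma_{\bar w}=O(K)\quad(r\in\mathcal R,\ \bar w\in\mathcal W).\tag{8}$$
Given $t$, the matrix $U(w,t)$ has a uniformly bounded density. Also $|\mathcal U|\le CK^{2dN}$. Thus, for independent $w,t$ and each fixed label,
$$\mathrm P\big([r(w,t,Z_\ell)]=r\big)\le C/|\mathcal R|\qquad(r\in\mathcal R).\tag{9}$$

The system $\Sigma_K$ has the modes $(r,\bar w)\in\mathcal R\times\mathcal W$ and the matrices
$$A_{(r,\bar w)}=\Gamma_{\bar w}Q^+T_r,\qquad B_{(r,\bar w)}=\Gamma_{\bar w}D.\tag{10}$$
Put $\eta=K^{-5p/4}$. The successor $(r^+,\bar w^+)$ of the mode $(r,\bar w)$ is generated as follows.

1. With probability $1-\eta$, draw $w$ from $\varphi$ conditioned on $[w]=\bar w$, draw $t$ and $\ell$ independently, and set $r^+=[r(w,t,Z_\ell)]$.
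2. Otherwise, draw $r^+$ uniformly from $\mathcal R$.
3. In both cases, draw $\bar w^+$ independently from the unconditioned law of $[w]$.

The defect of $\Sigma_K$ is at most $d$. The first component of $r^+$ is uniform in both cases, so each value of $r^+$ has probability between $\eta/|\mathcal R|$ and $K^{-2J}$. All transition probabilities are therefore positive, and
$$\kappa\le|\mathcal U|/\eta\le CK^{2dN+5p/4}.\tag{11}$$
Writing $\theta(k)=(r(k),\bar w(k))$, the dynamics become
$$y(k)=Q^+T_{r(k)}x(k)+Du(k),\qquad x(k+1)=\Gamma_{\bar w(k)}y(k).\tag{12}$$

**Remark 2.** A good input must depend nonlinearly on $Z_\ell$, which appears only as a discrepancy of size $1/K$ between two consecutive modes. The rare transitions in step 2 limit the size of the coefficients in (2). We show next that, under this limit, a controller of low order responds to the discrepancy on average like a polynomial. Lemma 3 then isolates its linear part.

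### 3.3 Solution to Problem 2

**Lemma 4.** Let finitely many numbers $c_i$ and matrices $Z_i\in\mathbb R^{d\times N}$ satisfy $\sum_ic_iP(Z_i)=0$ for every polynomial $P$ of degree less than $J$. For a bounded measurable function $f$, put
$$\Theta(w)=\int_{[0,1)^J}\sum_ic_i\,f\big(r(w,t,Z_i)\big)\,dt.$$
Then $\mathrm E\,\Theta(w)^2\le CK^{-J}\sup|f|^2$, with $C$ independent of $K$ and $f$.

*Proof.* Assume $|f|\le1$, and call the integrand $\Theta_t(w)$. Then
$$\mathrm E\,\Theta^2=\iint\mathrm E[\Theta_t\Theta_s]\,dt\,ds.$$
For $t\ne s$, choose $l$ with $|t_l-s_l|=\|t-s\|_\infty$. Let $\Delta_{ts}Z$ be the tuple with
$$V_l=\frac{Z}{K(t_l-s_l)},\qquad S=\frac{s_lZ}{K(t_l-s_l)},$$
and all other entries zero. Then $U(\Delta_{ts}Z,t)=-Z/K$ and $U(\Delta_{ts}Z,s)=0$. Define $\Delta_{st}$ by exchanging $t$ and $s$.

Since $U$ is linear in $w$, a translation of $w$ in each term gives
$$\mathrm E[\Theta_t\Theta_s]=\int f(t,U(w,t))\,f(s,U(w,s))\sum_{i,j}c_ic_j\,\varphi(w-\Delta_{ts}Z_i-\Delta_{st}Z_j)\,dw.$$
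Expand $\varphi$ about $w$ up to degree $2J-1$. Each resulting monomial has degree less than $J$ in $Z_i$ or in $Z_j$, so the double sum annihilates it. For a shift $v$, the integral form of the Taylor remainder has $L_1(dw)$ norm at most $C|v|^{2J}$. Together with the trivial bound, this gives
$$|\mathrm E[\Theta_t\Theta_s]|\le C\min\big\{1,\ (K\|t-s\|_\infty)^{-2J}\big\}.$$
The integral of the right side over $s\in\mathbb R^J$ is $O(K^{-J})$. ∎

We now bound from below the growth over one transition.

**Lemma 5.** The following holds for all sufficiently large $K$ and all $\nu\le K^{J/40}$. Let $(y,\hat x)\in\mathbb R^N\times\mathbb R^{n+\nu}$ be a finitely valued random vector with $\|y\|=1$, jointly distributed in any way with $w\sim\varphi$. Let $t$, $\ell$ and a uniform $r^*\in\mathcal R$ be independent of each other and of $(w,y,\hat x)$. Put $r^\circ=[r(w,t,Z_\ell)]$. For any map $H:\mathcal R\to\mathbb R^{m\times(n+\nu)}$, define
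$$y^+(r)=Q^+T_r\Gamma_{[w]}y+DH(r)\hat x.$$
Then
$$(1-\eta)\,\mathrm E\|y^+(r^\circ)\|^p+\eta\,\mathrm E\|y^+(r^*)\|^p\ge(\mu-\varepsilon)^p.\tag{13}$$

*Proof.* We may assume that the left side is at most $\mu^p$. Since $D$ is injective, (8) then gives
$$\mathrm E|H(r^*)\hat x|\le C(\eta^{-1/p}+K)\le CK^{5/4}.\tag{14}$$

*Step 1: truncation.* The coordinates of $\hat x$ span a subspace of $L_1$ of dimension $R\le n+\nu$. Take an Auerbach basis $\phi_1,\dots,\phi_R$ of it. This means that $\mathrm E|\phi_i|=1$ and $|c_i|\le\mathrm E|\sum_jc_j\phi_j|$ for all real coefficients. Write
$$H(r)\hat x=\sum_ih_i(r)\phi_i,\qquad h_i(r)\in\mathbb R^m.$$
For each fixed $r$ we have $\|h_i(r)\|_\infty\le\mathrm E|H(r)\hat x|$. By (14), the independence of $r^*$, and (9),
$$\mathrm E\big[\,\|h_i(r^\circ)\|_\infty\mid\ell\,\big]\le C_2K^{5/4}$$
for some constant $C_2$.

Let $\chi_1$ be the indicator that $|\phi_i|\le R/\delta$ for all $i$. Let $\chi_2(r)$ be the indicator that $\|h_i(r)\|_\infty\le C_2RK^{5/4}/\delta$ for all $i$. By Markov's inequality, $\chi=\chi_1\chi_2(r^\circ)$ satisfies
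$$\mathrm P(\chi=0\mid\ell)\le2\delta.\tag{15}$$

*Step 2: a test functional.* Let $y_a^*=\operatorname{sgn}(y_a)|y_a|^{p-1}$ and $\Psi=\beta\,y_a^*\,\psi_b$. Note that $|y_a^*|\le N$ and $y_a^*y_a=|y_a|^p\le N$. The three factors of $\Psi$ are independent, so the dual norm of $\Psi$ has $L_q$ norm at most $1+\delta$. Hölder's inequality gives
$$(1+\delta)\big(\mathrm E\|y^+(r^\circ)\|^p\big)^{1/p}\ge I_1+I_2,\tag{16}$$
where
$$I_1=\mathrm E\big[\chi\,\Psi(Q^+T_{r^\circ}\Gamma_{[w]}y)\big],\qquad I_2=\mathrm E\big[\chi\,\Psi(DH(r^\circ)\hat x)\big].$$

*Step 3: the uncontrolled term.* By (8),
$$I_1=\mathrm E\big[\chi\,\beta\tau\,|y_a|^p\,\psi_b(Q^+z_b)\big]+O(1/K).$$
Without $\chi$, this expectation equals $\mu$, by (6) and Lemma 3. By (15) and $\mathrm E|\beta\tau|\le2$, inserting $\chi$ changes it by at most $C_1\delta$. Hence
$$I_1\ge\mu-C_1\delta-O(1/K).$$

*Step 4: the controlled term.* Let $h_{ij}$ be component $j$ of $h_i$. Then
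$$I_2=\sum_{i=1}^R\sum_{j=1}^m\mathrm E\Big[\chi_1\phi_i\,y_a^*\cdot\beta\,\psi_b(De_j)\,(\chi_2h_{ij})(r^\circ)\Big].$$
Condition on $(w,y,\hat x,a)$, and average over $(t,b,\tau)$. The factor after the dot becomes a function $\Theta(w)$ as in Lemma 4. Here $f(r)=(\chi_2h_{ij})([r])$, extended by zero outside $\mathcal R$. The matrices are $\tau z_be_a'$, and their coefficients are $\beta\psi_b(De_j)$ times the probability of $(b,\tau)$.

To check the hypothesis of Lemma 4, let $P$ be homogeneous of degree $s<J$. Then
$$\mathrm E_{b,\tau}\big[\beta\,\psi_b(De_j)\,P(\tau z_be_a')\big]=\mathrm E[\beta\tau^s]\cdot\mathrm E_b\big[\psi_b(De_j)\,P(z_be_a')\big].$$
The first factor vanishes for $s\ne1$ by Lemma 3. The second vanishes for $s=1$ by (6).

Lemma 4 and the truncation levels now give
$$|I_2|\le CR^3K^{5/4-J/2}\le CK^{5/4-17J/40}\le CK^{-1/40},$$
where we used $R\le CK^{J/40}$ and $J\ge3$. Substituting both estimates in (16), and using (7) and $\eta\to0$, proves (13). ∎

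**Theorem 3.** For all sufficiently large $K$, the system $\Sigma_K$ satisfies
$$\rho_p\le1+\varepsilon,\qquad\rho_p(\nu)\ge\mu-\varepsilon\quad\text{for all }\nu\le K^{J/40}.$$
The first bound is achieved by a static nonlinear feedback.

*Proof.* *Upper bound.* Choose $u(k)$ to minimize $\|y(k)\|$ in (12). Then $\|y(k)\|=\|T_{r(k)}x(k)\|_Q$, where $\|z\|_Q=\min\{\|y\|:Qy=z\}$. For fixed $y$,
$$\mathrm E\|Z_\ell y\|_Q^p=\mathrm E|\tau|^p\cdot\|y\|^p\cdot\mathrm E_b\|z_b\|_Q^p\le\|y\|^p.$$
By (8),
$$\mathrm E\big[\,\|y(k+1)\|^p\mid\mathcal G_k\big]\le\big((1+C/K)^p+\eta(CK)^p\big)\|y(k)\|^p.$$
The factor on the right tends to one as $K\to\infty$.

*Lower bound.* Take a controller (2) with $\nu\le K^{J/40}$. Fix $r(0)$ and $x_0$ with $T_{r(0)}x_0\ne0$, and give $\bar w(0)$ the law of $[w]$. Define
$$c_k=\min_{\bar w\in\mathcal W}\mathrm E\big[\,\|y(k)\|^p\mid\bar w(k)=\bar w\,\big].$$
Since $Qy(0)\ne0$, we have $c_0>0$.

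Suppose $c_k>0$, and fix $\bar w^+\in\mathcal W$. Let $H(r)$ be the matrix $[F\ G]$ used at time $k+1$ in the mode $(r,\bar w^+)$. The vectors $y=y(k)$ and $\hat x=(x(k+1),\xi(k+1))$ are $\mathcal G_k$-measurable, and hence finitely valued. Since $\bar w(k+1)$ is independent of $(\mathcal G_k,r(k+1))$,
$$\mathrm E\big[\,\|y(k+1)\|^p\mid\bar w(k+1)=\bar w^+\big]=\mathrm E\big\|Q^+T_{r(k+1)}\Gamma_{\bar w(k)}y+DH(r(k+1))\hat x\big\|^p.\tag{17}$$

Reweight the conditional law of $(y,\hat x)$ given $\bar w(k)$ by the density $\|y\|^p/\mathrm E[\|y\|^p\mid\bar w(k)]$, and then divide $(y,\hat x)$ by $\|y\|$. This changes neither the law of $\bar w(k)$ nor the transition to $r(k+1)$. In particular, the auxiliary variable $w$ in that transition still has density $\varphi$. By homogeneity, (17) is at least $c_k$ times the left side of (13) for the new pair. Lemma 5 gives
$$c_{k+1}\ge(\mu-\varepsilon)^pc_k.$$

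Thus $\mathrm E\|y(k)\|^p\ge c_0(\mu-\varepsilon)^{pk}$ for all $k$. The vector $y(k)$ is the first block of $x(k+1)$, and there are finitely many initial modes. So the rate is at least $\mu-\varepsilon$. ∎

We apply Theorem 3 first with $N=3$. Define
$$\mu_p=\left(\frac{2^p+2}{\min_v\,(|2-v|^p+2|1+v|^p)}\right)^{1/p}.\tag{18}$$
At $v=0$, the function being minimized has value $2^p+2$ and derivative $p(2-2^{p-1})$. Hence $\mu_p>1$ for every $p\ne2$.

**Theorem 4.** Let $1\le p<\infty$, $p\ne2$, $n\ge11$ and $0<\varepsilon<1$. For every sufficiently large $\bar\kappa$, there is a single-input system (1) of dimension $n$, with positive transition probabilities and $\kappa\le\bar\kappa$, such that
$$\rho_p\le1+\varepsilon,\qquad\rho_p(\nu)\ge\mu_p-\varepsilon\quad\text{for all }\nu\le\bar\kappa^{\,n/(2240p)}.$$

*Proof.* Take $N=3$, and let $Y$ be spanned by $\mathbf 1=(1,1,1)'$. Then $d=2$ and $m=1$. Let $v$ attain the minimum in (18). For $b=1,2,3$, let $y^b$ be the vector $3e_b-(1+v)\mathbf 1$ scaled to norm one.

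The objective in (5) is convex, and it is invariant under conjugation of $\Pi$ by permutation matrices. By averaging, it is minimized at $\Pi=I-\frac13\mathbf 1\mathbf 1'$. This gives $\mu=\mu_p$.

Let $J=\lfloor(n-5)/2\rfloor$, so that $J\ge3$ and $J\ge n/4$. The system $\Sigma_K$ has dimension $2J+5$. If $n$ is even, append a coordinate with zero dynamics, which does not affect the argument.

Choose $K=\lceil\bar\kappa^{1/(14p)}\rceil$. For large $\bar\kappa$, (11) gives $\kappa\le CK^{12+5p/4}\le\bar\kappa$. Also $K^{J/40}\ge\bar\kappa^{\,n/(2240p)}$. Theorem 3 completes the proof. ∎

**Remark 3.** Fix $p\ne2$, $n\ge11$ and a tolerated loss factor strictly between $1$ and $\mu_p$. By Theorems 2 and 4, the order needed in the worst case is $\kappa^{\Theta(n/p)}$ as $\kappa\to\infty$, with absolute constants in the exponent. The number of modes of $\Sigma_K$ is polynomial in $K$. So the order needed also exceeds a fixed power of $L$, while order $mL$ always suffices.

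**Theorem 5.** Let $1\le p<\infty$, and fix any order $\nu\ge0$. Consider systems with $\rho_p>0$, with no bound on $L$, $m$ or $\kappa$.

(i) Over systems of any dimension with defect at most $d$, where $d\ge1$,
$$\sup\frac{\rho_p(\nu)}{\rho_p}=\sup\frac{\rho_p^{\rm st}}{\rho_p}=\Lambda_p(d).$$

(ii) Over systems of dimension $n$,
$$\tfrac15n^\alpha\le\sup\frac{\rho_p(\nu)}{\rho_p}\le\sup\frac{\rho_p^{\rm st}}{\rho_p}\le n^\alpha.$$

*Proof.* The upper bounds follow from Theorem 1. That theorem also shows that $\rho_p>0$ for the systems of Theorem 3. All the ratios are at least one.

(i) We may assume $\Lambda_p(d)>1$. By Lemma 2(i) and (iii), there are data of codimension at most $d$ for which $\mu$ is arbitrarily close to $\Lambda_p(d)$. Apply Theorem 3 with $J=3$, small $\varepsilon$ and large $K$.

(ii) We may assume $n\ge6$. The following example goes back to Sobczyk [14]. Let $N$ be the power of two with $n/6<N\le n/3$. Let $\mathsf H$ be the normalized Sylvester–Hadamard matrix. It is symmetric and orthogonal, with trace zero and entries $\pm N^{-1/2}$. Let $Y$ be the range of $I-\mathsf H$, so that $d=N/2$.

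A projection $\Pi$ with kernel $Y$ satisfies $\operatorname{tr}(\Pi\mathsf H)=\operatorname{tr}\Pi=N/2$. Hence $\sum_{a,b}|\Pi_{ab}|\ge N^{3/2}/2$, and some column and some row have $\ell_1$ norm at least $\sqrt N/2$. The column gives $\|\Pi\|\ge\frac12N^{1/p-1/2}$, and the row gives $\|\Pi\|\ge\frac12N^{1/2-1/p}$. Therefore
$$\mu(\ell_p^N,Y)\ge\tfrac12N^\alpha>\tfrac15n^\alpha.$$
Apply Lemma 2(i) and Theorem 3 with $J=3$. The resulting system has dimension $3N\le n$, and we append coordinates with zero dynamics. ∎

## 4 Numerical Examples

The smallest systems of Theorem 4 have $n=11$ and $m=1$. They are given by (10) with $J=3$ and
$$Q=\begin{bmatrix}1&0&-1\\0&1&-1\end{bmatrix},\qquad Q^+=\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix},\qquad D=\begin{bmatrix}1\\1\\1\end{bmatrix}.$$
In this case $\tau=\beta$ is a random sign. The number $\mu_p$ is the known norm of the centring operator on three points; see [15]. Evaluating (18) gives the following values.

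| $p$ | 1 | 2 | 3 | 4 | 8 |
|---|---|---|---|---|---|
| $\mu_p$ | $4/3$ | $1$ | $1.026$ | $1.064$ | $1.173$ |

These systems have defect two, and $\Lambda_1(2)=\Lambda_\infty(2)=4/3$ by the proof of Lemma 2(iii) and [16], [17]. For $p=1$ they therefore approach the largest loss that their defect permits.

Now let $p=4$ and $\varepsilon=0.01$. Fix any $\nu$, take $K$ large, and divide all $A_i$ and $B_i$ by $1.03$. This divides the optimal rates by $1.03$, so
$$\rho_4<0.99,\qquad\rho_4(\nu)>1.02.$$
Since $\rho_2^{\rm st}=\rho_2\le\rho_4$, the system is mean square stabilizable. By [4, Corollary 1], its coupled Riccati equations with identity weights have a positive definite solution. The Riccati controller gives a finite mean to the cost
$$\mathcal J=\sum_{k\ge0}\big(|x(k)|^2+|u(k)|^2\big).$$

However, $\mathrm E\mathcal J^2\ge\sup_k\mathrm E|x(k)|^4$. So under the Riccati controller, and under every other controller of order $\nu$, $\mathcal J$ has infinite second moment for some initial condition. The nonlinear feedback of Theorem 3 has linear growth and makes the fourth moment decay exponentially. Under it, $\mathcal J$ has finite variance for every initial condition.

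## 5 Conclusions

In the mean square theory of [4], correlation between consecutive modes has no effect on the size of the controller. Among the moments $1\le p<\infty$, this holds only for $p=2$. For every other such moment and every $n\ge11$, near-optimal decay needs order $\kappa^{\Theta(n/p)}$ in the worst case as $\kappa\to\infty$. Without a bound on $\kappa$, every finite order has exactly the same worst-case loss as static gains over systems of a given defect. We have not determined the smallest dimension in which the required order is unbounded, and the cases $p<1$ and $p=\infty$ are not covered.
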